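# Near-lossless splitting for subgroup randomization tests

Claude

*Autonomous unpublished manuscript*

## Abstract

In a randomized trial with $K$ subgroups, a shared model of the treatment effect can sharpen every subgroup test, but it also makes the $p$-values dependent. Zhang and Gao (2025) proved that adaptively setting aside units to fit the model gives valid, conditionally independent $p$-values. We obtain the same guarantee at a cost that does not grow with the sample size. Our procedure, PairSplit, sets no unit aside. It hides each subgroup's assignment vector behind at most one decoy. For every e-value $L$ for the global null, including one from a model fitted to all the data, the product of its $p$-values is at most $(4/3)^{K-1}/L$ on every dataset. An exponential factor in $K$ is unavoidable, and no jointly valid $p$-values have a smaller product, up to logarithmic factors. We also determine exactly which vectors of subgroup $p$-value exponents are attainable. In contrast, every adaptive split of the units can lose evidence linear in the sample size. In the worst case the best such split retains a fraction of order $1/\log K$.

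## 1 Introduction

### 1.1 Shared models in subgroup analysis

Clinical trials are routinely analysed within pre-specified subgroups of patients. Randomization tests suit this task because their validity rests on the design alone. A single subgroup may be too small for learning a good test statistic, so one would like to estimate the conditional average treatment effect (CATE) from the whole trial. Doing so ties each test to the assignments of the other subgroups.

Zhang and Gao (2025) address this with AdaSplit. It reveals treatment assignments one unit at a time, fits the CATE using the revealed assignments, and tests each subgroup on those still hidden. Their validity theorem (Theorem 2 there) concerns Bernoulli designs. It states that the null $p$-values are valid and independent, given the covariates, the outcomes, the revealed data and the non-null assignments.

That theorem does not say how much evidence the split gives up. Their power analysis (Theorem 1 there) is a Gaussian approximation on the hidden units, with the CATE treated as known. We ask how small the $p$-values can be while the conclusion of the validity theorem still holds.

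### 1.2 Our contributions

We measure total evidence by $\sum_k\log(1/\hat P_k)$, the statistic of Fisher's combination test. Our results are as follows.

1. **The same guarantee with bounded loss (Theorem 1).** PairSplit has the conditional validity and independence of AdaSplit, under any design that is independent across subgroups. For any global e-value $L$, its total evidence is always at least $\log L-(K-1)\log(4/3)$. No outcome model is assumed.
2. **Optimality (Theorem 2).** PairSplit matches the product of any jointly valid $p$-values up to logarithmic factors. The order $K$ of its loss cannot be improved.
3. **The attainable region (Theorem 3).** We characterize how evidence can be divided among the subgroups, and attain every such division with conditionally independent $p$-values.
4. **The cost of splitting units (Theorem 4).** In the Gaussian model of Zhang and Gao, AdaSplit and every other rule for revealing units can lose evidence of order $n$. The worst-case fraction retained by the best rule is of exact order $1/\log K$.

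All proofs are in Appendix A.

### 1.3 Related work

We review three areas: model-assisted randomization tests, masking, and the probabilistic tools that we borrow.

Guo, Lee and Toulis (2025) refit a model for every randomized assignment. Zheng and Zhang (2026) avoid splitting in panel experiments by estimating the CATE up to sign without the assignments. Katsevich and Ramdas (2022) establish the optimality of likelihood statistics for a single test. Zhang and Zhao (2025) obtain nearly independent tests by nested conditioning, and Duan, Ramdas and Wasserman (2022) bet on assignments in sequence. Sequential constructions of this kind give joint validity, which is weaker than conditional independence (Section 2.2).

Knockoffs (Candès et al., 2018) and $p$-value masking (Lei and Fithian, 2018) train a model on an unordered pair made of an observation and a decoy. Unequal masks appear in Duan, Ramdas and Wasserman (2020), and multiple decoys in Gimenez and Zou (2019). Our validity arguments belong to this family. What is new is the choice of decoys and the resulting bounds on lost evidence. Chakraborty, Lee and Katsevich (2026) compare the power of particular masks in a normal means problem. Cheng, Spector and Janson (2025) and Gui et al. (2026) reveal units adaptively to select hypotheses.

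Our decoy distribution is the classical decomposition of a distribution into two-point distributions with the same mean, familiar from Skorokhod (1965). Related decompositions occur in private data release (Rassouli, Rosas and Gündüz, 2019). Theorem 3 is a testing analogue of the theorem of Slepian and Wolf (1973). Its proof adapts the counting argument of Cover (1975) and the randomized decoder of Yassaee, Aref and Gohari (2013).

### 1.4 Notation & assumptions

Unit $i\in[n]$ has covariates $X_i$, an assignment $Z_i\in\{0,1\}$ and potential outcomes $Y_i(0),Y_i(1)$. We write $X$ and $Y$ for all covariates and observed outcomes. The covariates determine a partition $\mathcal S_1,\dots,\mathcal S_K$ of $[n]$. Let $A_k=(Z_i)_{i\in\mathcal S_k}$ and $A=(A_1,\dots,A_K)$. For $G\subseteq[K]$, the vectors $A_G$ and $A_{-G}$ collect the subgroups inside and outside $G$.

**Assumption 1.** Given $X$ and the potential outcomes, $A_1,\dots,A_K$ are independent, with known distributions $\pi_1,\dots,\pi_K$ that depend only on $X$.

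This covers all Bernoulli designs and independent cluster randomization within subgroups. It also covers complete and stratified randomization, once the treated counts in each stratum of each subgroup are included in $X$. We consider only assignments in the support of the design.

**Assumption 2.** $Y_i=Y_i(Z_i)$ for all $i$.

The next assumption is used only in Corollary 1 and Section 4.

**Assumption 3.** The $Z_i$ are i.i.d. Bern(1/2), and $Y_i=\mu(X_i)+(Z_i-\tfrac12)\tau(X_i)+\epsilon_i$. The errors are i.i.d. $N(0,\nu^2)$ and independent of the covariates and assignments.

The hypothesis $H_{0,k}$ states that $Y_i(0)=Y_i(1)$ for all $i\in\mathcal S_k$. Let $\mathcal K_0$ and $\mathcal K_1$ index the true and false hypotheses.

Under the *reference distribution* $\tilde{\mathbb P}$, we hold $(X,Y)$ fixed, draw $A$ from the design, and run the procedure with its own independent random draws. An *e-value* is a function $L=L(X,Y,A)\ge0$ with $\tilde{\mathbb E}L\le1$ for every $(X,Y)$. Any nonnegative statistic, divided by its positive reference mean, is an e-value. We suppress the arguments $(X,Y)$ and write $L_G=\tilde{\mathbb E}[L\mid A_G]$.

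A *model* is a joint distribution of the data, possibly averaged over a prior on $\tau$. Its *posterior ratio* is the e-value
$$
\ell(a)=\frac{\mathbb P\{A=a\mid X,Y\}}{\prod_k\pi_k(a_k)}.
$$
Any nonnegative output $U$ of a procedure satisfies
$$
\mathbb E[U\mid X,Y]=\tilde{\mathbb E}[\ell U].\tag{1}
$$

## 2 Independent randomization tests for subgroups

### 2.1 Splits

We first isolate the property of sample splitting that yields independence.

**Definition 1.** A *split* is a procedure that outputs a message $W$ and $p$-values $\hat P_1,\dots,\hat P_K\in(0,1]$ with the following property for every $(X,Y)$. Under $\tilde{\mathbb P}$ and given $W$, the pairs $(A_k,\hat P_k)$ are independent, and $\tilde{\mathbb P}\{\hat P_k\le\alpha\mid W\}\le\alpha$ for all $k$ and $\alpha\in[0,1]$.

**Proposition 1.** Under Assumptions 1 and 2, every split satisfies
$$
\mathbb P\big\{\hat P_k\le\alpha\mid X,Y,\mathcal K_0,W,(A_j,\hat P_j)_{j\in\mathcal K_1}\big\}\le\alpha,\qquad k\in\mathcal K_0.\tag{2}
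$$
The null $p$-values are jointly independent given the same variables.

Thus closed testing with Fisher's combination controls the family-wise error rate, and the Benjamini–Hochberg procedure controls the false discovery rate. The message $W$ may also be used to select or weight the hypotheses.

A *unit split* is a split whose message consists of an independent random seed, a set $\mathcal I$ of units, and $Z_{\mathcal I}$. Units enter $\mathcal I$ one at a time. Each choice, and the decision to stop, depends only on $(X,Y)$, the seed and the assignments already revealed. AdaSplit is a unit split, and for it Proposition 1 is the validity theorem of Zhang and Gao.

### 2.2 Jointly valid $p$-values

We compare our procedures with a larger class.

**Definition 2.** Possibly randomized $p$-values $P_1',\dots,P_K'\in(0,1]$ are *jointly valid* if, for all $(X,Y)$, all $G\subseteq[K]$ and all levels $\alpha_k\in[0,1]$,
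$$
\tilde{\mathbb P}\{P_k'\le\alpha_k\text{ for all }k\in G\mid A_{-G}\}\le\prod_{k\in G}\alpha_k.\tag{3}
$$

Every split is jointly valid. So are the familiar chain-rule $p$-values $\min\{1,L_{[k-1]}/L_{[k]}\}$, whose product is at most $1/L$. These need not be independent, and a non-null $p$-value can depend on the earlier null ones. We show next that nearly the same product is compatible with the full conclusion of Proposition 1.

## 3 Pair splitting (PairSplit)

Suppose a working model makes the observed $A_k$ a thousand times more likely than the design does. Pair it with a decoy that the model almost rules out, and release the unordered pair. The decoy can be drawn so that, given the pair, the observed vector has null probability about $1/1000$. The working model then effectively knows $A_k$ and can learn from all of it. Under the null, a $p$-value of about $1/1000$ is still available.

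### 3.1 Hiding a subgroup behind one decoy

Let $\lambda\ge0$ be a score with mean one under $\pi_k$, and put
$$
\Delta=\sum_a\pi_k(a)(\lambda(a)-1)_+=\sum_a\pi_k(a)(1-\lambda(a))_+.
$$
The routine $\texttt{Pair}(A_k;\lambda)$ returns a set $W_k$ containing $A_k$ and a function $p_k$ on $W_k$.

If $\lambda(A_k)\neq1$, draw a decoy $a$ whose score is on the opposite side of 1, with probability $\pi_k(a)|\lambda(a)-1|/\Delta$. Name the two vectors $u,v$ so that $\lambda(u)>1>\lambda(v)$. If $\lambda(u)>4/3$, return
$$
W_k=\{u,v\},\qquad p_k(u)=\frac{1-\lambda(v)}{\lambda(u)-\lambda(v)},\qquad p_k(v)=1.
$$
In all other cases, return $W_k=\{A_k\}$ and $p_k(A_k)=1$. Note that $W_k$ and $\lambda$ determine $p_k$.

**Proposition 2.** If $A_k\sim\pi_k$, then $p_k(A_k)$ is a valid $p$-value given $W_k$, and its reciprocal has conditional mean at most 2. Moreover, for every outcome of the routine,
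$$
\sum_{a\in W_k}p_k(a)\lambda(a)\le\frac43.\tag{4}
$$

### 3.2 Algorithm of PairSplit

The algorithm visits the subgroups in turn. It maintains a statistic $F_k$ of the subgroups not yet visited, whose mean under their design is denoted by $m_k$.

> **Algorithm 1 (PairSplit).** *Input:* the data and an e-value $L$. Set $F_0=L$.
>
> For $k=1,\dots,K$:
>
> 1. **Score.** Set
> $$\lambda_k(a)=\frac1{m_{k-1}}\sum_{a_{k+1},\dots,a_K}F_{k-1}(a,a_{k+1},\dots,a_K)\prod_{j>k}\pi_j(a_j),$$
> or $\lambda_k\equiv1$ if $m_{k-1}=0$.
> 2. **Test.** If $k<K$, compute $(W_k,p_k)=\texttt{Pair}(A_k;\lambda_k)$ and set $\hat P_k=p_k(A_k)$. If $k=K$, set $\hat P_K=\pi_K\{a:\lambda_K(a)\ge\lambda_K(A_K)\}$.
> 3. **Update.** If $k<K$, set $F_k(\cdot)=\sum_{a\in W_k}p_k(a)F_{k-1}(a,\cdot)$.
>
> *Output:* $W=(W_1,\dots,W_{K-1})$ and $\hat P_1,\dots,\hat P_K$.

No enumeration is needed when $L=\sum_hw_h\prod_k\ell_{h,k}(a_k)$ is a finite mixture of candidate models, with each $\ell_{h,k}$ a density relative to $\pi_k$. Then $\lambda_k=\sum_hw_h\ell_{h,k}$ for the current normalized weights. Step 3 multiplies $w_h$ by $\sum_{a\in W_k}p_k(a)\ell_{h,k}(a)$. Decoys can be drawn by rejection sampling: from $\pi_k$ with acceptance probability $(1-\lambda_k)_+$, or from $\lambda_k\pi_k$ with acceptance probability $(1-1/\lambda_k)_+$.

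### 3.3 Validity and power of PairSplit

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let $L$ be any e-value.

(a) PairSplit is a split. Its null $p$-values satisfy (2) and are jointly independent given the variables in (2).

(b) For every dataset and every draw of the decoys,
$$
\prod_{k=1}^K\hat P_k\le\frac{(4/3)^{K-1}}{L(A)}.\tag{5}
$$

The loss is below $0.29$ units of log evidence per subgroup, whatever the sample size and however $L$ was built.

The theorem also applies to global $p$-values. We use the calibrator (see Vovk and Wang, 2021)
$$
f(p)=\frac{2}{p(2-\log p)^2},
$$
which decreases on $(0,1]$ and integrates to one. If $P_0$ is any exact randomization $p$-value for the global null, then $f(P_0)$ is an e-value. PairSplit therefore turns $P_0$ into conditionally independent subgroup $p$-values with product at most $\frac12(4/3)^{K-1}P_0(2-\log P_0)^2$.

Next consider the linear CATE model used by Zhang and Gao, with $X_i\in\mathbb R^d$. Let $\hat\mu$ be any regression fitted to $(X,Y)$, and let $\sigma$ be the logistic function. Define
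$$
e_{i,\beta}=\sigma\big(\beta^\top X_i[Y_i-\hat\mu(X_i)]\big),\qquad \ell^\beta(z)=\prod_{i=1}^n2\,e_{i,\beta}^{z_i}(1-e_{i,\beta})^{1-z_i}.
$$
Their certainty score is $C_i=|2\,\mathbb P\{Z_i=1\mid X_i,Y_i\}-1|$. The Kullback–Leibler divergence of a sign with mean $b$ from a fair sign is
$$
\psi(b)=\tfrac{1+b}2\log(1+b)+\tfrac{1-b}2\log(1-b).
$$

**Corollary 1.** Under the Bern(1/2) design, take $L$ proportional to $\sup_\beta\ell^\beta$, with reference mean one. On every dataset,
$$
\sum_k\log\frac1{\hat P_k}\ge\sup_{\beta\in\mathbb R^d}\log\ell^\beta(Z)-\log(3n^{2d})-(K-1)\log\tfrac43.
$$
If Assumption 3 holds with $\tau$ linear and $\hat\mu=\mu$, the supremum has expectation at least $\sum_{i=1}^n\psi(C_i)$ given $(X,Y)$.

All $n$ units contribute, although $\tau$ is unknown. The cost of learning $\tau$ is paid once for the whole trial.

There is also a guarantee for each subgroup. The ratio $\ell_{[k]}/\ell_{[k-1]}$ is the likelihood ratio for subgroup $k$ after training on all assignments of the earlier subgroups.

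**Corollary 2.** In any model, PairSplit with $L=\ell$ satisfies $\mathbb E[\hat P_k\,\ell_{[k]}/\ell_{[k-1]}]\le(8/3)^k$ for every $k$.

### 3.4 Optimality of PairSplit

**Theorem 2.** Suppose Assumption 1 holds.

(a) For any non-randomized jointly valid $p$-values $P'_k$, there is an e-value for which PairSplit satisfies, on every dataset,
$$
\prod_k\hat P_k\le\prod_kP_k'(2-\log P_k')^2.\tag{6}
$$

(b) In any model, run PairSplit with $L=\ell$. For any jointly valid $P'_k$ and any $\delta\in(0,1)$, inequality (6) with its right side divided by $\delta$ holds with probability at least $1-\delta$.

(c) Consider the Bern(1/2) design with at least two units per subgroup. There is an e-value $L$ such that any split with $L(A)\prod_k\hat P_k\le c$ almost surely has $c\ge1.01^K/2$.

Part (c) separates splits from jointly valid $p$-values, for which the chain rule gives $c=1$. Together with (5), it shows that the worst-case price of conditional independence is $\Theta(K)$ in log evidence.

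### 3.5 Dividing the evidence among subgroups

PairSplit lets later subgroups learn from earlier ones. Other divisions of the evidence can be obtained with more decoys.

In a *lineup split*, we place $A_k$ at a uniform position $J_k$ in a list of length $M_k$, and fill the other positions with independent draws from $\pi_k$. A shared model sees $(X,Y)$ and all $K$ lists, and guesses positions $\hat J_1,\dots,\hat J_K$. The message consists of the lists and the guesses. We set $\hat P_k=1/M_k$ if $\hat J_k=J_k$, and $\hat P_k=1$ otherwise.

For a sequence of models with $K$ fixed, say that $p$-values $P_k$ *attain* $r\in[0,\infty)^K$ if
$$
\mathbb P\{P_k\le e^{-n(r_k-\eta)}\text{ for all }k\}\to1\quad\text{for every }\eta>0.
$$

**Theorem 3.** Under Assumption 1, every lineup split is a split, and the following hold.

(a) For any jointly valid $P_k'$, levels $\alpha_k\in(0,1]$ and positive integers $M_k$, some lineup split satisfies, on every dataset,
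$$
\mathbb P\{\hat P_k\le1/M_k\ \forall k\mid X,Y,A\}\ge\frac{\mathbb P\{P_k'\le\alpha_k\ \forall k\mid X,Y,A\}}{\prod_k[1+(M_k-1)\alpha_k]}.
$$

(b) Suppose that $n^{-1}\log(\ell/\ell_{-G})$ converges in probability to a finite constant $D(G)$ for each nonempty $G\subseteq[K]$. Then $r$ is attained by jointly valid $p$-values if and only if
$$
\sum_{k\in G}r_k\le D(G)\quad\text{for all nonempty }G\subseteq[K].\tag{7}
$$
Every such $r$ is attained by lineup splits.

In (a), the choice $M_k=\lceil\varepsilon/(K\alpha_k)\rceil$ retains a fraction $e^{-\varepsilon}$ of any competitor's joint power, at levels $K\alpha_k/\varepsilon$. By (b), conditional independence costs nothing beyond joint validity on the scale of exponents.

## 4 Comparison with unit splitting

### 4.1 Setup

We use Assumption 3 with $\mu=0$ and $\nu=1$. There are $N$ covariate cells, each containing one unit from each subgroup, so $n=NK$. The covariate records the cell and the subgroup. The CATE is $\tau(X_i)=2\theta s_i$, with $\theta>0$ and $s_i\in\{-1,1\}$. The sign vectors of the cells are independent draws from a distribution $\rho$ on $\{-1,1\}^K$. Procedures may know $\theta$ and $\rho$, and expectations average over the signs.

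Write $\mathbb E\log\ell=ND$, and consider models with $D>0$. By Theorem 1, PairSplit has expected evidence at least $ND-(K-1)\log(4/3)$. The corresponding efficiency of the best unit split is
$$
\operatorname{eff}(\rho,\theta)=\limsup_{N\to\infty}\ \sup_{\text{unit splits}}\ \frac1{ND}\,\mathbb E\sum_k\log\frac1{\hat P_k}.
$$
The supremum ranges over all revealing rules, stopping rules and test statistics.

### 4.2 The cost of revealing units

**Theorem 4.**

(a) Let $K\ge2$, and let all units in a cell share one fair random sign. Then
$$
\limsup_{\theta\to0}\operatorname{eff}(\rho,\theta)\le\frac{3-\sqrt3}{2}\cdot\frac{K+2}{K-1}.
$$

(b) For every $K\ge4$,
$$
\frac1{1+\frac12+\dots+\frac1K}\le\inf_{\rho,\theta}\operatorname{eff}(\rho,\theta)\le\frac{540}{\lfloor\log_4K\rfloor}.
$$

In (a), the subgroups have the same CATE, which is the natural setting for a shared model. The bound is below one for $K\ge7$ and tends to $0.634$ as $K$ grows. For such $K$ and a small fixed $\theta$, every unit split loses evidence proportional to $n$, while PairSplit loses a constant. Part (b) gives the exact worst-case order in $K$. Its constant is not optimized.

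## 5 Discussion

Valid and conditionally independent subgroup $p$-values need cost only a constant amount of evidence per subgroup. The larger cost of sample splitting comes from revealing whole units. We close with three remarks on scope.

**Moderate evidence.** Our results do not say that each PairSplit $p$-value is smaller than its AdaSplit counterpart. At a fixed level and with little evidence, the constant and logarithmic factors can matter. Our procedures are also randomized, whereas AdaSplit chooses its folds deterministically.

**Dependent designs.** Some restriction like Assumption 1 is needed. If $A_k$ is determined by the other subgroups' assignments, then (3) allows no power above the nominal level for $H_{0,k}$.

**The best constant.** The smallest possible base of the exponential in (5) lies between $1.01$ and $4/3$. We have not determined it.

## Appendix A. Technical proofs

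### A.1 Proof of Proposition 1

Condition on $X$, the potential outcomes and $A_{\mathcal K_1}$. This fixes $\mathcal K_0$. By Assumption 2 it also fixes $Y$, since the outcomes in null subgroups do not depend on their assignments. By Assumption 1, $A_{\mathcal K_0}$ still follows the design. Hence $(A,W,\hat P)$ has the distribution $\tilde{\mathbb P}\{\cdot\mid A_{\mathcal K_1}\}$ at this $(X,Y)$.

Now condition also on $W$ and the non-null $p$-values. By Definition 1, the null $p$-values have distribution
$$
\bigotimes_{k\in\mathcal K_0}\tilde{\mathbb P}\{\hat P_k\in\cdot\mid W\}.
$$
This depends only on $(X,Y,\mathcal K_0,W)$, so it is also their distribution given the variables in (2). ∎

### A.2 Proof of Proposition 2

If $W_k$ is a singleton, then $p_k(A_k)=1$ and $\lambda(A_k)\le4/3$, so all claims hold.

Otherwise write $W_k=\{u,v\}$, with $x=\lambda(u)>4/3$ and $y=\lambda(v)<1$. The probabilities of this message jointly with $A_k=u$ and with $A_k=v$ are, respectively,
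$$
\pi_k(u)\pi_k(v)\frac{1-y}\Delta\qquad\text{and}\qquad\pi_k(v)\pi_k(u)\frac{x-1}\Delta.
$$
Given the message, $A_k=u$ therefore has probability $q=(1-y)/(x-y)=p_k(u)$. So $p_k(A_k)$ equals $q$ with probability $q$, and equals 1 otherwise. It is valid, and its reciprocal has mean $2-q$.

Since $qx+(1-q)y=1$, the sum in (4) is
$$
qx+y=1+\frac{y(1-y)}{x-y}\le1+\frac{y(1-y)}{4/3-y}\le\frac43.
$$
The last step uses $(4/3-y)-3y(1-y)=3(y-2/3)^2\ge0$. ∎

### A.3 Proof of Theorem 1

(a) Fix $(X,Y)$. By induction, $F_{k-1}$ and $\lambda_k$ are functions of $W_1,\dots,W_{k-1}$, and $\lambda_k$ has mean one under $\pi_k$. Let $\kappa_k(w_k\mid a_k,w_{<k})$ be the probability that step $k$ returns $w_k$. Then
$$
\tilde{\mathbb P}\{A=a,W=w\}=\pi_K(a_K)\prod_{k<K}\pi_k(a_k)\kappa_k(w_k\mid a_k,w_{<k}).
$$
For fixed $w$ this factorizes over $k$. Thus the $A_k$ are independent given $W$. Each $\hat P_k$ is a function of $(A_k,W)$, so the pairs $(A_k,\hat P_k)$ are also independent given $W$.

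For $k<K$, the conditional distribution of $A_k$ is the one computed in A.2, so $\hat P_k$ is conditionally valid. Given $W$, the vector $A_K$ has distribution $\pi_K$ and $\lambda_K$ is fixed. So $\hat P_K$ is an ordinary randomization $p$-value. Hence PairSplit is a split, and Proposition 1 applies.

(b) Averaging the update over the unvisited subgroups and using (4) gives
$$
m_k=m_{k-1}\sum_{a\in W_k}p_k(a)\lambda_k(a)\le\tfrac43m_{k-1}.
$$
This also holds when $m_{k-1}=0$. As $m_0\le1$, we get $m_k\le(4/3)^k$ for $k<K$.

Because $A_k\in W_k$, we have $F_k(\cdot)\ge\hat P_kF_{k-1}(A_k,\cdot)$. By induction,
$$
F_k(\cdot)\ge L(A_1,\dots,A_k,\cdot)\prod_{j\le k}\hat P_j,\qquad k<K.\tag{8}
$$
Finally, $F_{K-1}=m_{K-1}\lambda_K$, and Markov's inequality gives $\hat P_K\lambda_K(A_K)\le1$. Therefore
$$
L(A)\prod_{k\le K}\hat P_k\le\hat P_KF_{K-1}(A_K)\le m_{K-1}\le(4/3)^{K-1}.\qquad∎
$$

### A.4 Proofs of Corollaries 1 and 2

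*Corollary 1.* The e-value is the normalized maximum likelihood of Shtarkov (1987). By (5), it suffices to show $\tilde{\mathbb E}\sup_\beta\ell^\beta\le3n^{2d}$. Bounds of this order are known (for example, Qian, Rakhlin and Zhivotovskiy, 2024). We include a short argument.

The $n(n-1)$ conditions $e_{i,\beta}\ge j/n$, for $i\in[n]$ and $j\in[n-1]$, are affine inequalities in $\beta$. By the standard count for hyperplane arrangements, their truth values form at most $\sum_{r\le d}\binom{n(n-1)}r\le n^{2d}$ patterns. Within one pattern, each $e_{i,\beta}$ lies in a fixed interval $[t_i,t_i+1/n]$. Hence
$$
2^{-n}\ell^\beta(z)\le\prod_i(t_i+1/n)^{z_i}(1-t_i)^{1-z_i}.
$$
The right side sums over $z$ to $(1+1/n)^n<3$. Summing over patterns proves the bound.

Under Assumption 3, Bayes' rule shows that the $Z_i$ are independent given $(X,Y)$, with success probabilities $\sigma(\tau(X_i)[Y_i-\mu(X_i)]/\nu^2)$. These equal $e_{i,\beta_0}$ for some $\beta_0$. Thus $\mathbb E[\log\ell^{\beta_0}(Z)\mid X,Y]=\sum_i\psi(C_i)$. ∎

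*Corollary 2.* Averaging (8), or using (5) when $k=K$, gives $\ell_{[k]}\prod_{j\le k}\hat P_j\le(4/3)^k$. The first $k-1$ steps use no assignments other than $A_{[k-1]}$. By (1),
$$
\mathbb E\Big[\hat P_k\frac{\ell_{[k]}}{\ell_{[k-1]}}\Bigm|X,Y\Big]\le(\tfrac43)^k\,\mathbb E\Big[\frac1{\ell_{[k-1]}\prod_{j<k}\hat P_j}\Bigm|X,Y\Big]\le(\tfrac43)^k\,\tilde{\mathbb E}\prod_{j<k}\frac1{\hat P_j}.
$$
By independence given $W$ and Proposition 2, the last expectation is at most $2^{k-1}$. ∎

### A.5 Proof of Theorem 2

(a) Let $E=\prod_kf(P_k')$. Write each factor as $\int_0^\infty\mathbf 1\{f(P_k')>t\}\,dt$. Since $f$ is decreasing, (3) with $G=[K]$ gives $\tilde{\mathbb E}E\le(\int_0^1f)^K=1$. Apply (5) with $L=E$, and use $(4/3)^{K-1}2^{-K}\le1$.

(b) The bound $\tilde{\mathbb E}E\le1$ also holds for randomized $p$-values. By (1), $\mathbb E[E/\ell]\le1$. So $1/\ell\le1/(\delta E)$ with probability at least $1-\delta$. Now apply (5) with $L=\ell$.

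(c) Let $B_k$ indicate that the first two units of subgroup $k$ are both treated. The $B_k$ are i.i.d. Bern(1/4). Write $|b|=\sum_kb_k$, and define
$$
T=\{b\in\{0,1\}^K:|b|=0\text{ or }|b|\ge2K/3\},\qquad t=\tilde{\mathbb P}\{B\in T\},\qquad L=\mathbf 1\{B\in T\}/t.
$$
Markov's inequality for $9^{|B|}$ gives $\tilde{\mathbb P}\{|B|\ge2K/3\}\le3^K9^{-2K/3}\le(3/4)^K$. Hence $t\le2(3/4)^K$. If $ct\ge1$, the claim follows, so assume $ct<1$.

Fix a value of $W$ outside a null set, and put $x_k=\tilde{\mathbb P}\{B_k=1\mid W\}$. We claim that
$$
\prod_k(1-x_k)\le\sqrt{ct}\,\Big(\frac{25}{24}\Big)^{K/3}\prod_k\Big(1-\frac35x_k\Big).\tag{9}
$$
We may assume that all $x_k<1$. Let $u_k(b)$ be the essential supremum of $\hat P_k$ given $W$ and $B_k=b$. By conditional independence,
$$
\prod_ku_k(b_k)\le ct\quad\text{for each }b\in T\text{ of positive conditional probability}.\tag{10}
$$
Conditional validity gives $u_k(0)\ge1-x_k$. It also shows that $u_k(0)<1$ forces $x_k>0$ and $u_k(1)=1$.

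Let $G=\{k:u_k(0)<1\}$. The indicator vector of $G$ has positive conditional probability, and its product in (10) equals one. So it is not in $T$, and $|G|<2K/3$. Applying (10) to the zero vector gives $\prod_{k\in G}(1-x_k)\le ct$. Consequently,
$$
\prod_k(1-x_k)\le\sqrt{ct}\prod_{k\in G}\sqrt{1-x_k}\prod_{k\notin G}(1-x_k).
$$
The AM–GM inequality gives $1-\frac35x=\frac25+\frac35(1-x)\ge\sqrt{24/25}\,\sqrt{1-x}$. Together with $1-x\le1-\frac35x$, this proves (9).

Take expectations in (9). The $B_k$ are independent given $W$, so the two products have means $(3/4)^K$ and $(17/20)^K$. Using $t\le2(3/4)^K$,
$$
c\ge\frac12\Big[\frac{300}{289}\Big(\frac{24}{25}\Big)^{2/3}\Big]^K\ge\frac{1.01^K}2.\qquad∎
$$

### A.6 Proof of Theorem 3

Under $\tilde{\mathbb P}$, the entries of list $k$ are i.i.d. from $\pi_k$, and the lists are independent of the positions. So the $J_k$ are independent and uniform given $W$. Each $(A_k,\hat P_k)$ is a function of $(J_k,W)$, and $\hat P_k$ is conditionally valid. Thus a lineup split is a split.

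(a) Let $g(a)=\mathbb P\{P_k'\le\alpha_k\ \forall k\mid X,Y,A=a\}$, the probability being over the competitor's own random draws. Each vector of positions selects an assignment $a$. Guess that vector with probability proportional to $g(a)$, or arbitrarily if all weights vanish.

Fix the data and the true positions, and assume $g(A)>0$. There are $\prod_{k\in G}(M_k-1)$ vectors that are wrong exactly on $G$. Each has expected weight $\tilde{\mathbb E}[g\mid A_{-G}]$, which is at most $\prod_{k\in G}\alpha_k$ by (3). So the total weight $R$ of the wrong vectors has mean at most $\Pi-1$, where $\Pi=\prod_k[1+(M_k-1)\alpha_k]$. By Jensen's inequality, all guesses are correct with probability
$$
\mathbb E\frac{g(A)}{g(A)+R}\ge\frac{g(A)}{g(A)+\Pi-1}\ge\frac{g(A)}\Pi.
$$

(b) Suppose jointly valid $p$-values attain $r$. Fix a nonempty $G$ and $\eta>0$. Let $\mathcal E$ be the event that $P_k'\le e^{-n(r_k-\eta)}$ for all $k\in G$. By (1) and (3),
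$$
\mathbb P\big\{\mathcal E,\ \ell\le e^{n(D(G)+\eta)}\ell_{-G}\big\}\le e^{n(D(G)+\eta)}\,\mathbb E\,\tilde{\mathbb E}[\ell_{-G}\mathbf 1_{\mathcal E}]\le e^{n\{D(G)-\sum_{k\in G}r_k+(K+1)\eta\}}.
$$
The left side tends to one. As $\eta$ is arbitrary, (7) follows.

Conversely, assume (7). Choose $\eta_n\downarrow0$ so slowly that, with probability tending to one, $\ell/\ell_{-G}\ge e^{n(D(G)-\eta_n)}$ for all nonempty $G$. Let $H=\{k:r_k>0\}$. For large $n$, set $\alpha_k=e^{-n(r_k-\eta_n)}<1$ on $H$ and $\alpha_k=1$ elsewhere. Define
$$
T=\Big\{a:\ell(a)>0\text{ and }\ell(a)\prod_{k\in G}\alpha_k\ge\ell_{-G}(a)\text{ for all nonempty }G\subseteq H\Big\}.
$$
By (7), $\mathbb P\{A\in T\}\to1$. Markov's inequality gives $\tilde{\mathbb P}\{A\in T\mid A_{-G}\}\le\prod_{k\in G}\alpha_k$ for $G\subseteq H$.

Set $P_k'=\alpha_k$ on $T$ and $P_k'=1$ elsewhere. To check (3) for a set $G$ and levels $t_k$, let $G'=\{k\in G:t_k<1\}$. There is nothing to prove if $G'$ is empty. Otherwise the event in (3) is empty unless $\alpha_k\le t_k$ on $G'$. In that case $G'\subseteq H$ and the event is $\{A\in T\}$. Averaging the Markov bound for $G'$ over $A_{G\setminus G'}$ proves (3).

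Finally, apply (a) with $M_k=\lceil1/(n\alpha_k)\rceil$. Then $\Pi\to1$ and $1/M_k\le n\alpha_k$, so the lineup splits attain $r$. ∎

### A.7 Proof of Theorem 4

Write $\xi_i=2Z_i-1$. The series $\psi(b)=\sum_{j\ge1}b^{2j}/[2j(2j-1)]$ gives
$$
b^2/2\le\psi(b)\le\min\{b^2,\ b^2/2+b^4\}.
$$

#### A.7.1 Reduction to one cell

Consider a unit split and fix $(X,Y)$. Given the seed, each value of $W$ corresponds to an event $\{Z_I=z_I\}$. The cells therefore remain independent given $(Y,W)$. Under $\tilde{\mathbb P}$, the hidden signs remain independent and fair.

By (1) and Definition 1, the conditional distribution of $(A_k,\hat P_k)$ given $W$ has density $\tilde{\mathbb E}[\ell\mid W,A_k]/\tilde{\mathbb E}[\ell\mid W]$ relative to its reference version. Its divergence is thus that of $A_k$ alone. Since $\mathcal S_k$ has one unit per cell, this divergence equals $\sum_{i\in\mathcal S_k\setminus\mathcal I}\psi(b_i)$, where $b_i=\mathbb E[\xi_i\mid Y,W]$.

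We use the variational inequality $\mathbb E_Qg\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^g$. For $0<t<1$, validity gives $\tilde{\mathbb E}[\hat P_k^{-t}\mid W]\le1/(1-t)$. Hence
$$
t\,\mathbb E\sum_k\log\frac1{\hat P_k}\le\mathbb E\sum_{i\notin\mathcal I}\psi(b_i)+K\log\frac1{1-t}.
$$
Fixing the seed and the data of all other cells leaves a revealing rule for one cell. Let $v$ be the supremum of $\mathbb E\sum_{j\notin\mathcal I}\psi(b_j)$ over such rules. The sum on the right then has mean at most $Nv$. Letting $N\to\infty$ and then $t\uparrow1$ gives
$$
\operatorname{eff}(\rho,\theta)\le v/D.\tag{11}
$$

In A.7.2 and A.7.3 we work within one cell, and $\ell$ denotes its posterior ratio. Put $V_j=\xi_js_j$, so that $Y_j=\theta V_j+\epsilon_j$. The $V_j$ are i.i.d. fair signs, independent of $s$. Given $Y$, they are independent of each other and of $s$, with means $c_j=\tanh(\theta Y_j)$.

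#### A.7.2 Proof of part (a)

Define
$$
B=\sum_{j\in\mathcal I}Y_j\xi_j,\qquad U=\sum_{j\notin\mathcal I}Y_j^2,\qquad R=\sum_{j=1}^KY_j^2.
$$
With a common sign, Bayes' rule gives
$$
\ell=\frac{\cosh(\theta\sum_jY_j\xi_j)}{\prod_j\cosh(\theta Y_j)}\le e^{\theta^2KR/2},\qquad b_j=c_j\tanh(\theta B)\quad(j\notin\mathcal I).
$$
Since $B^2U\le KR^2$, we obtain
$$
\sum_{j\notin\mathcal I}\psi(b_j)\le\tfrac12\theta^4B^2U+\theta^8K^2R^4.
$$

Under $\tilde{\mathbb P}$, revealing unit $j$ changes $B^4+6B^2U+3U^2$ by $-2Y_j^4$ in conditional expectation. This quantity is therefore a supermartingale, and it starts at $3R^2$. It is at least $(6+2\sqrt3)B^2U$ by the AM–GM inequality. Optional stopping gives $\tilde{\mathbb E}[B^2U]\le(3-\sqrt3)R^2/4$ for every rule. By (1),
$$
v\le\frac{3-\sqrt3}8\,\theta^4\,\mathbb E\big[R^2e^{\theta^2KR/2}\big]+\theta^8K^2\,\mathbb ER^4.
$$
As $\theta\to0$, $R$ tends to $\sum_j\epsilon_j^2\sim\chi^2_K$. Dominated convergence yields
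$$
\limsup_{\theta\to0}\theta^{-4}v\le\frac{3-\sqrt3}8K(K+2).
$$

The chain rule for divergence gives $D=\sum_j\mathbb E\,\psi\big(c_j\tanh(\theta\sum_{i<j}Y_i\xi_i)\big)$. By Fatou's lemma,
$$
\liminf_{\theta\to0}\theta^{-4}D\ge\frac12\sum_j\mathbb E\Big[\epsilon_j^2\Big(\sum_{i<j}\epsilon_i\xi_i\Big)^2\Big]=\frac{K(K-1)}4.
$$
Substituting both bounds into (11) proves (a).

#### A.7.3 Proof of the upper bound in part (b)

We spread the evidence over many scales, of which any revealed set can use only a few. The construction imitates the lacunary examples of Bloch functions (Anderson, Clunie and Pommerenke, 1974).

Let $h=\lfloor\log_4K\rfloor$ and $\omega_l=2^{-l}$. Define
$$
\phi(s)=\sum_{l=1}^h\sin\Big(\omega_l\sum_{j=1}^Ks_j\Big),\qquad\rho(s)=2^{-K}\Big(1+\frac{\phi(s)}{2h}\Big).
$$
This is a distribution because $\phi$ is odd and $|\phi|\le h$. Choose $\theta$ so large that $\gamma=\mathbb Ec_1^2$ satisfies $\gamma^K\ge1/2$. For a fixed sign vector $x$, let $g(x)=\mathbb E[\phi(x_1V_1,\dots,x_KV_K)\mid Y]$. Then $\ell=1+g(\xi)/(2h)\in[1/2,3/2]$.

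*Lower bound on $D$.* We have
$$
\tilde{\mathbb E}\phi(\xi)^2=\frac12\sum_{l,l'}\big[\cos^K(\omega_l-\omega_{l'})-\cos^K(\omega_l+\omega_{l'})\big].
$$
Every term is nonnegative. Since $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$ and $K\omega_l^2\ge1$, the diagonal terms contribute at least $h(1-e^{-2})/2\ge0.4h$.

Expand $\phi(x)=\sum_{S\subseteq[K]}\hat\phi(S)\prod_{j\in S}x_j$. Passing from $\phi$ to $g$ multiplies $\hat\phi(S)$ by $\prod_{j\in S}c_j$. The $c_j$ are i.i.d., so
$$
\mathbb E\,\tilde{\mathbb E}g^2=\sum_S\hat\phi(S)^2\gamma^{|S|}\ge0.2h.
$$
On $[1/2,3/2]$ we have $x\log x\ge(x-1)+(x-1)^2/3$. Therefore
$$
D=\mathbb E\,\tilde{\mathbb E}[\ell\log\ell]\ge\frac{0.2h}{12h^2}=\frac1{60h}.
$$

*Upper bound on $v$.* Fix any revealed set $I$ and its signs, leaving $u\ge1$ units hidden. For a hidden unit $j$, any fixed signs $x_i$ and $0<\omega\le1/2$,
$$
\Big|\tilde{\mathbb E}\Big[\xi_j\exp\Big(\mathrm i\,\omega\sum_i\xi_ix_i\Big)\Bigm|\xi_I\Big]\Big|=\sin\omega\,\cos^{u-1}\omega\le e^{1/8}\,\omega\,e^{-u\omega^2/2}.
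$$
Also, $b_j=\tilde{\mathbb E}[\xi_j\ell\mid\xi_I]/\tilde{\mathbb E}[\ell\mid\xi_I]$, and the denominator is at least $1/2$. Hence
$$
|b_j|\le\frac{e^{1/8}}h\sum_l\omega_le^{-u\omega_l^2/2}\le\frac{2e^{1/8}}h\sum_l\int_{\omega_l/2}^{\omega_l}e^{-uy^2/2}\,dy\le\frac{e^{1/8}}h\sqrt{\frac{2\pi}u}.
$$
Summing $\psi(b_j)\le b_j^2$ over the $u$ hidden units gives $v\le2\pi e^{1/4}/h^2\le9/h^2$. By (11), $\operatorname{eff}(\rho,\theta)\le540/h$.

#### A.7.4 Proof of the lower bound in part (b)

Return to the full trial, with any $\rho$ and $\theta$. Order the subgroups uniformly at random, and let $G_j$ be the first $j$ of them. Put $d_j=\mathbb E\log(\ell_{G_{j+1}}/\ell_{G_j})$, so that $\sum_{j=0}^{K-1}d_j=ND$.

Reveal all units in the subgroups of $G_j$, and give those subgroups the $p$-value one. For $k\notin G_j$, use $\hat P_k=\min\{1,\ell_{G_j}/\ell_{G_j\cup\{k\}}\}$, read as one if the denominator vanishes. By Markov's inequality this is a unit split. By symmetry of the ordering, its expected evidence is at least $(K-j)d_j$. Finally,
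$$
ND=\sum_{j=0}^{K-1}d_j\le\Big(1+\frac12+\dots+\frac1K\Big)\max_j\,(K-j)d_j,
$$
so the best choice of $j$ proves the bound. ∎
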